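# A Cubic Threshold for Conditional Independence Testing from Short Summaries of Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-projection tests of conditional independence (CI) for $X,Y\in\mathbb R^d$ compute a p-value from each of $k$ scalar projections of one sample and then aggregate the p-values. We study the limits of this design over all base tests and aggregation rules. We assume that the base tests are fixed in advance, that each returns $d^{o(1)}$ bits, and that the aggregation rule does not see the directions.

For sub-Gaussian laws whose projected conditional laws are Lipschitz in a scalar $Z$, the critical number of projections is $d^3$. With $O(d^3)$ projections, an exhaustive-search test detects any fixed amount of dependence between two linear indices from $O(d)$ observations. With $d^\kappa$ projections and $\kappa<3$, for every $A$ some fixed amount of dependence is undetectable from $d^A$ observations.

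We also find the exact exponent for testing a Gaussian null against any square-integrable single-index alternative with Gaussian marginals. The sample complexity is $d^{\min\{m_*-\kappa,\;m-\kappa/2\}+o(1)}$ for $\kappa<\max\{2,3-4/m\}$, where $m$ and $m_*$ are two Hermite orders of the alternative. All lower bounds are information-theoretic.

## 1 Introduction

Let $X,Y\in\mathbb R^d$, with $d$ large, and let $Z$ be scalar. From $n$ independent observations, we wish to decide between

$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{and}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$

Jin, Chen, Li and Teng [12] proposed RP-CIT for this problem. It projects $X$ and $Y$ on $k$ random pairs of directions, runs a scalar CI test on each pair, and combines the p-values. In fixed dimension, they bound the limiting Type II error by $(1-\pi)^k$ for an unquantified $\pi>0$. In their simulations, power against dependence of fixed strength falls quickly with $d$. Changing the aggregation rule sometimes recovers part of the loss, and they leave the design of further rules open.

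This raises a question about the whole approach. If the base test and the aggregation rule are chosen optimally, how many observations and projections are needed?

The difficulty is that the p-values share one sample. Showing that each is nearly uniform does not rule out a test that exploits their joint law. This obstacle is real: our test with $O(d^3)$ projections uses outputs that each involve at most two observations. We therefore analyze the entire class in Algorithm 1.

> **Algorithm 1** General projection test
>
> **Require:** Data $\mathbf X,\mathbf Y\in\mathbb R^{n\times d}$ and $\mathbf Z\in[0,1]^n$; base tests $F_1,\dots,F_k$; aggregation rule $\Phi$.
>
> 1. Draw shared randomness $R$.
> 2. For each $\ell\le k$, draw independent uniform unit vectors $\omega_\ell=(r_\ell,s_\ell)$.
> 3. Compute the $b$-bit report $M_\ell=F_\ell(\omega_\ell,\mathbf Xr_\ell,\mathbf Ys_\ell,\mathbf Z,R)$.
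> 4. Reject if $\phi=\Phi(M_1,\dots,M_k,\mathbf Z,R)$ equals one.

Our contributions, for reports of $d^{o(1)}$ bits, are the following.

- We prove a lower bound for every such test against single-index alternatives with Gaussian marginals (Theorem 2.3). It needs no computational conjecture and no adversarial oracle.
- We match its exponent throughout its range, with tests calibrated for the Gaussian null (Theorem 2.4).
- Over a sub-Gaussian Lipschitz class, we show that $O(d^3)$ projections give linear sample complexity, and that the exponent $3$ is critical (Theorem 3.1 and Corollary 3.2).

## 2 The limits of projection tests

Sections 2.1 and 2.2 fix the notation and the class of tests. Section 2.3 gives the lower bound and the matching tests.

### 2.1 Notation

Equip $\mathcal O=\mathbb S^{d-1}\times\mathbb S^{d-1}$ with the uniform law, where $d\ge2$. Let $\gamma_q$ be the standard Gaussian measure on $\mathbb R^q$. Write $H_a$, $a\in\mathbb N_0^2$, for the orthonormal Hermite basis of $L^2(\gamma_2)$, and put

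$$|a|=a_1+a_2,\qquad |a|_*=2\lceil a_1/2\rceil+2\lceil a_2/2\rceil .$$

Under the Gaussian null $P_0$, the variables $X\sim\gamma_d$, $Y\sim\gamma_d$ and $Z\sim\mathrm{Unif}[0,1]$ are independent.

### 2.2 The class of tests

**Definition 2.1** (Projection test)**.** An $(n,k,b)$ projection test is an instance of Algorithm 1. The maps $F_\ell$ and $\Phi$ are arbitrary measurable maps, and each $F_\ell$ takes values in $\{1,\dots,2^b\}$. The data, the directions and $R$ are independent. The test is *direction-blind* if no $F_\ell$ uses its first argument.

RP-CIT with $B$ reference statistics is direction-blind, with $b=\lceil\log_2(B+1)\rceil$ and $R$ the reference pool. The class also contains its top-$r$ version, RP-GCM with rounded p-values, and every other way of combining those p-values. It includes data-dependent stopping, with $k$ the maximal budget.

### 2.3 Theoretical properties

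**Assumption 2.2** (Single-index dependence)**.** The measurable function $h:\mathbb R^2\times[0,1]\to[-1,\infty)$ does not depend on $d$ and is not almost everywhere zero. Moreover:

A. $K:=\sup_z\|h(\cdot,\cdot,z)\|_{L^2(\gamma_2)}<\infty$.

B. For every $z$, the function $h$ has $\gamma_1$-integral zero in each of its first two arguments.

For $(u,v)\in\mathcal O$, define the alternative $P_{u,v}$ by

$$\frac{dP_{u,v}}{dP_0}(x,y,z)=1+h(\langle u,x\rangle,\langle v,y\rangle,z).$$

Given $Z$, both $X$ and $Y$ remain standard Gaussian, so only their dependence distinguishes $P_{u,v}$ from $P_0$.

Let $\hat h_a(z)$ be the Hermite coefficients of $h(\cdot,\cdot,z)$. Let $\mathcal I$ be the set of $a$ for which $\hat h_a$ is not almost everywhere zero. Condition B gives $a_1,a_2\ge1$ on $\mathcal I$. Define

$$m=\min_{a\in\mathcal I}|a|,\qquad m_*=\min_{a\in\mathcal I}|a|_*,\qquad \kappa_m=\max\Big\{2,\,3-\frac4m\Big\},\qquad n_0(d,k)=\min\Big\{\frac{d^{m_*}}{k},\frac{d^m}{\sqrt k}\Big\}.$$

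#### 2.3.1 Lower bound

**Theorem 2.3** (Lower bound for all projection tests)**.** *Let Assumption 2.2 hold and fix $\delta\in(0,1]$. There are $\eta,C>0$, depending only on $h$ and $\delta$, with the following property. If*

$$b\le d^\eta,\qquad k\le d^{\kappa_m-\delta},\qquad n\le d^{-\delta}n_0(d,k),$$

*then every $(n,k,b)$ projection test satisfies*

$$\big|\mathbb E_{u,v}\,\mathbb P_{P_{u,v}}(\phi=1)-\mathbb P_{P_0}(\phi=1)\big|\le Cd^{-\delta/8},$$

*where $(u,v)$ is uniform on $\mathcal O$.*

The power of a direction-blind test does not depend on $(u,v)$, so for such a test the bound holds at every $(u,v)$.

The proof is in Appendix C.2, and its idea explains the cubic scale. Averaging over its random direction makes the law of a report nearly polynomial in the data. Its squared sensitivity to the hidden indices, summed over all observations, is about $d^{-2}$. Hence $k$ reports can be sensitive to only about $k/d^2$ observations. When $k\ll d^3$, these are too few to reveal the dependence even if seen in full. The other observations are replaced by null observations one at a time.

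#### 2.3.2 Matching tests

**Theorem 2.4** (Sharpness)**.** *Let Assumption 2.2 hold, fix $\delta\in(0,1]$, and let $1\le k\le d^{\kappa_m}$ and $n=\lceil d^\delta n_0(d,k)\rceil$. There is a direction-blind test with $k$ projections and $b=O(\log d)$ whose rejection probability tends to zero under $P_0$ and to one under every $P_{u,v}$ as $d\to\infty$.*

The proof is in Appendix C.3. One term of $n_0$ is attained by averaging quadratic statistics, and the other by averaging signed statistics.

## 3 Extension to a nonparametric class

### 3.1 Linear sample size with a cubic budget

Some regularity in $Z$ is unavoidable in CI testing [21]. As in [12], we impose it on projections. Let $\mathcal F$ be the set of 1-Lipschitz maps $\mathbb R\to[-1,1]$.

For $L\ge2$, let $\mathcal P_d(L)$ contain the laws on $\mathbb R^d\times\mathbb R^d\times[0,1]$ that satisfy the following for every unit vector $u$, and likewise with $Y$ in place of $X$:

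- $\mathbb E\exp(\langle u,X\rangle^2/L^2)\le2$;
- for each $f\in\mathcal F$, the map $z\mapsto\mathbb E[f(\langle u,X\rangle)\mid Z=z]$ has an $L$-Lipschitz version.

We measure dependence along the best pair of directions:

$$D(P)=\sup_{(u,v)\in\mathcal O}\ \sup_{f,g,w\in\mathcal F}\Big|\mathbb E\big[w(Z)\operatorname{Cov}\{f(\langle u,X\rangle),g(\langle v,Y\rangle)\mid Z\}\big]\Big|.$$

By the conditional Cramér–Wold argument [12, Lemma E.4], $D(P)=0$ exactly under $H_0$.

**Theorem 3.1** (A cubic budget suffices)**.** *Fix $L\ge2$, $\varepsilon>0$ and $\alpha\in(0,1)$. There is a constant $C$ such that, for every $d\ge2$, some direction-blind test has*

$$n\le Cd,\qquad k\le Cd^3,\qquad b\le C\log d$$

*and the following guarantees. Its Type I error is at most $\alpha$ for every null law in $\mathcal P_d(L)$. Its Type II error is at most $\alpha$ for every $P\in\mathcal P_d(L)$ with $D(P)\ge\varepsilon$.*

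The test reconstructs the two Gram matrices of the sample from the reports; see Appendix C.4. Its reports can be made valid p-values by adding shared uniform offsets modulo $2^b$, which the aggregation rule then removes.

### 3.2 The critical exponent

**Corollary 3.2** (No smaller exponent suffices)**.** *Fix $L\ge2$, $\kappa<3$ and $A<\infty$. There is $\varepsilon>0$ such that the following holds whenever $k\le d^\kappa$, $n\le d^A$ and $b=d^{o(1)}$. Every projection test of level $\alpha$ on the null laws of $\mathcal P_d(L)$ has power at most $\alpha+o(1)$ against some $P\in\mathcal P_d(L)$ with $D(P)\ge\varepsilon$.*

Now fix $\alpha<1/2$, and take $k=\lfloor d^\kappa\rfloor$ and $b=\lceil\log^2d\rceil$. Let $n^*$ be the least $n$ at which some projection test has level $\alpha$ under $P_0$ and power at least $1-\alpha$ against all $P_{u,v}$.

**Corollary 3.3** (Sample complexity)**.** *Under Assumption 2.2,*

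$$n^*=\begin{cases}d^{\min\{m_*-\kappa,\;m-\kappa/2\}+o(1)},&0\le\kappa<\kappa_m,\\ \Theta(d),&\kappa>3.\end{cases}$$

*Tests with access to the full data also need $\Omega(d)$ observations.*

Both corollaries are proved in Appendix C.5.

## 4 Examples

The Hermite rank of a centered function is the degree of its first nonzero Hermite coefficient. Suppose $h(x,y,z)=\varphi(x)\varphi'(y)$, where the two factors are centered, bounded by one, and of ranks $j$ and $j'$. Then $m=j+j'$ and $m_*=|(j,j')|_*$. Corollary 3.3 gives the following exponents of $n^*$.

| Dependence | $m$ | $m_*$ | Exponent | Proved range |
|---|---|---|---|---|
| Gaussian correlation in $(0,1)$ | 2 | 4 | $2-\kappa/2$ | $\kappa<2$ |
| Ranks $(2,1)$ | 3 | 4 | $3-\kappa/2$ | $\kappa<2$ |
| Ranks $(2,2)$ | 4 | 4 | $4-\kappa$ | $\kappa<2$ |
| Ranks $(3,4)$ | 7 | 8 | $\min\{8-\kappa,\,7-\kappa/2\}$ | $\kappa<17/7$ |
| Ranks $(10,10)$ | 20 | 20 | $20-\kappa$ | $\kappa<2.8$ |

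In every row, the exponent equals one for $\kappa>3$. In the last row, all projection tests with $d^{2.7}$ projections need $d^{17.3-o(1)}$ observations, whereas $O(d^3)$ projections need only $O(d)$.

## 5 Conclusion

For tests that aggregate short, nonadaptive reports, the loss of power in high dimension is inherent below a cubic number of projections. No base test or aggregation rule then gives one polynomial sample bound, up to constants, for all fixed separations. At a cubic budget, the joint law of the reports carries enough information to match the full-data order.

## A Related work

**Projection tests.** The closest work is [12]. Earlier uses of random projections include identification of laws [5], two-sample testing [14] and independence testing [10]. Tran and Schreuder [23] bound the power of a sliced Wasserstein test in terms of the number of projections, but their minimax lower bounds do not involve that number. Banerjee and Deb [2] compute the dilution of a rank-one skewness signal. Cholaquidis [4] proves minimax estimation bounds when every projection comes from a fresh observation.

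**Information constraints.** Lower bounds for short messages [1] and for combined test statistics [22] concern parties that hold independent samples. Here every report may depend on every observation, and the reports are dependent under both hypotheses.

**Hidden directions.** Our alternatives follow the moment-matching construction of [8], and $m$ is analogous to the generative exponent of [6]. Near-linear sample complexity with full data is known for the related spiked transport model [17]. Lower bounds are known for statistical queries [8], bounded memory [9, 15] and polynomial threshold tests [7]. Algorithm 1 has none of these restrictions, since each report is an arbitrary function of a whole projected sample.

**Techniques.** Replacement of low-influence variables comes from the invariance principle [16], and [7] applies sample-by-sample replacement to hidden-direction testing. Treating influential variables separately is standard in Boolean analysis [20]. Inequality (2) below is the usual level-$j$ argument [18].

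**Position of this paper.** To our knowledge, Theorem 2.3 is the first sharp trade-off among $n$, $k$ and $d$ that covers arbitrary base tests and aggregation rules on a shared sample. The main new step is the $d^{-2}$ sensitivity bound for an arbitrary report, which leads to the cubic threshold.

## B Limitations

For a fixed $h$, we do not determine the exponent in general for $\kappa_m\le\kappa<3$. The threshold $3$ is exact for the nonparametric class because $m$ can be arbitrarily large.

The tests of Theorem 2.4 use $h$ and are calibrated only for $P_0$. The test of Theorem 3.1 is valid over a composite null, but it searches over all directions and is not computationally efficient. The constants are not optimized.

Base tests that adapt to earlier reports are not covered. Neither are unlimited precision and aggregation rules that see the directions. Some precision limit is necessary: one real number can encode a direction pair and its projected sample, so $d$ such reports determine the data.

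## C Proofs

Constants $c,C>0$ may change between lines. They never depend on $d,n,k,b$ or on the test.

### C.1 Standard tools

**(T1) Hypercontractivity** [11]. Let $f=\sum_jf^{(j)}$ be a Gaussian chaos decomposition. For $p\ge2$ and $0<t\le1$,

$$\|f\|_p^2\le\sum_j(p-1)^j\|f^{(j)}\|_2^2,\qquad \sum_jt^j\|f^{(j)}\|_2^2\le\|f\|_{1+t}^2 .$$

**(T2) Chaos and tensors** [11]. Identify each chaos isometrically with a space of symmetric tensors. Suppose $g$ on $\mathbb R^n\times\mathbb R^n$ has Hermite bidegree $(j_1,j_2)$ and tensor $T$. For Gaussian $\mathbf X,\mathbf Y$ and unit $r,s$, the function $g(\mathbf Xr,\mathbf Ys)$ has tensor $T\otimes r^{\otimes j_1}\otimes s^{\otimes j_2}$.

**(T3) The sphere.** For uniform $r$ and $|x|\le1$, we have $\mathbb P(|\langle r,x\rangle|>t)\le2e^{-dt^2/2}$. For unit $x$, the even moments of $\langle r,x\rangle$ are at most those of $N(0,1/d)$, and $\mathbb E\langle r,x\rangle^{2j}\ge d^{-j}$.

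**(T4) Smoothness of $L^p$** [19]. For $p\ge2$, $\|U\|_p^2\le(\mathbb EU)^2+(p-1)\|U-\mathbb EU\|_p^2$.

**(T5) Random matrices** [13]. If $A$ has independent centered entries, then

$$\mathbb E\|A\|_{\rm op}\le C\Big\{\max_i\Big(\sum_j\mathbb EA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EA_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EA_{ij}^4\Big)^{1/4}\Big\}.$$

**(T6) Square roots** [3, Theorem X.1.1]. For positive semidefinite $A$ and $B$, $\|A^{1/2}-B^{1/2}\|_{\rm op}\le\|A-B\|_{\rm op}^{1/2}$.

### C.2 Proof of Theorem 2.3

Lemma C.1 handles the few influential observations. Lemmas C.2–C.4 control the law of one report, and Lemma C.5 passes to the joint law.

#### C.2.1 Setup

Put

$$\xi=\frac{\delta}{4m},\quad J=\Big\lceil\frac{2m+9}{\xi}\Big\rceil,\quad\eta=\frac{\delta}{20J},\quad\beta=b+4\log d,\quad\rho=d^{\xi-1/2},\quad\lambda=\frac n{d^m}.$$

By enlarging the constant in the theorem, we may assume that $d$ is large. Then $\xi\le1/8$ and

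$$\beta\le d^\xi,\qquad\beta^{2J}\le Cd^{\delta/10},\qquad\lambda\le d^{-\delta}k^{-1/2},\qquad nk\le d^{m_*-\delta},\qquad k\le d^3.\tag{1}$$

The pair $(\mathbf Z,R)$ has the same law under both hypotheses, so we condition on it. Write $h_i=h(\cdot,\cdot,Z_i)$. Almost surely, the Hermite coefficients of every $h_i$ vanish outside $\mathcal I$.

Independently with probability $d^{-4}$, replace each report by a uniform symbol. This changes any rejection probability by at most $1/d$. Given $\omega$ and projected data $x\in\mathbb R^{2n}$, report $\ell$ now equals $y$ with a probability $f_{\ell y}(x;\omega)\in[e^{-\beta},1]$. Define

$$\mathcal Ag=\mathbb E_\omega\, g(\mathbf Xr,\mathbf Ys;\omega).$$

Given the data, the reports are independent, with laws $Q_\ell=(\mathcal Af_{\ell y})_y$.

For $f=f_{\ell y}$, let $\mu(\omega)=\int f(x;\omega)\,d\gamma_{2n}(x)$ and $\bar\mu=\mathbb E_\omega\mu(\omega)$. Let $f^{(j)}(\omega)$ be the $j$th chaos of $f$ in $x$, and put $f^{\le J}=\sum_{j\le J}f^{(j)}$. We write $\|\cdot\|_\gamma$ for Gaussian $L^2$ norms. Since $e^{-\beta}\le f\le1$, (T1) gives

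$$\sum_j\beta^{-j}\|f^{(j)}(\omega)\|_\gamma^2\le\mu(\omega)^{2\beta/(\beta+1)}\le e^2\mu(\omega)^2.\tag{2}$$

The same two bounds on $f$ give $\|\mu\|_{L^{1+1/\beta}(\mathcal O)}\le e\bar\mu$.

Given $(u,v)$, let $W=(\mathbf Xu,\mathbf Yv)$, with rows $w_i\in\mathbb R^2$. Let $V$ collect the coordinates of the data orthogonal to $u$ and $v$.

For $S\subseteq[n]$, define the hybrid law $\nu_S$ as follows. The rows $w_i$ and the array $V$ are independent, $w_i\sim(1+h_i)\gamma_2$ for $i\in S$, and everything else is standard Gaussian. Let $\bar\nu_S$ be the law of the data after averaging over $(u,v)$. We must compare the reports under $\bar\nu_\emptyset$ and $\bar\nu_{[n]}$.

#### C.2.2 Five lemmas

**Lemma C.1** (Few dependent observations)**.** *If $|S|K^2\le d/2$, then $\mathrm{TV}(\bar\nu_S,\bar\nu_\emptyset)\le K\sqrt{|S|/d}$.*

*Proof.* For independent uniform $(u,v)$ and $(u',v')$, put $x=\langle u,u'\rangle$ and $y=\langle v,v'\rangle$. By (T2), (T3) and $a_1,a_2\ge1$,

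$$1+\chi^2=\mathbb E\prod_{i\in S}\Big(1+\sum_a\hat h_a(Z_i)^2x^{a_1}y^{a_2}\Big)\le\mathbb Ee^{|S|K^2(x^2+y^2)/2}\le\Big(1-\frac{|S|K^2}d\Big)^{-1}.$$

Here each factor is nonnegative, being an inner product of two densities. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

**Lemma C.2** (Change of measure)**.** *Let $F$ be a function of $W$ and of further independent standard Gaussian variables, with $\|F\|_\gamma<\infty$. Let $F_{t,j}$ be its Hermite component of degree $t$ in $W$ and total degree $j$. For $p\ge2$, there is $C=C(p,K)$ such that, for all $S$,*

$$\|F\|_{L^p(\nu_S)}^2\le e\sum_{t,j}C^jn^{\lfloor t/m\rfloor}\|F_{t,j}\|_\gamma^2 .$$

*Proof.* First consider a polynomial $g=\sum_a\hat g_aH_a$ of one row, under $\nu=(1+h_i)\gamma_2$. Cauchy–Schwarz and (T1) give

$$\|g-\hat g_0\|_{L^p(\nu)}^2\le C\|g-\hat g_0\|_{L^{2p}(\gamma_2)}^2\le C\sum_{a\ne0}(2p-1)^{|a|}\hat g_a^2 .$$

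Because $h_i$ has no coefficient of degree below $m$,

$$\Big(\int g\,d\nu\Big)^2\le(1+1/n)\hat g_0^2+(1+n)K^2\sum_{|a|\ge m}\hat g_a^2 .$$

By (T4), $\|g\|_{L^p(\nu)}^2\le\sum_ac_a\hat g_a^2$, where $c_0=1+1/n$ and $c_a=C^{|a|}n^{\mathbf 1\{|a|\ge m\}}$ for $a\ne0$. For Gaussian coordinates, (T1) gives such a bound with weights $(p-1)^{|a|}$.

Apply these bounds one variable at a time, using the triangle inequality in $L^{p/2}$. The weights multiply. A multi-index of degree $t$ in $W$ has at most $\lfloor t/m\rfloor$ rows of degree at least $m$, and $(1+1/n)^n\le e$. This proves the claim for polynomials. Since $\nu_S$ is absolutely continuous, Fatou's lemma extends it to all $F$. ∎

**Lemma C.3** (Polynomial approximation)**.** *For all $(u,v)$, all $S$ and each $f=f_{\ell y}$,*

$$\|\mathcal Af-\mathcal Af^{\le J}\|_{L^2(\nu_S)}\le\bar\mu\,d^{-m-4}.$$

*Proof.* Put $g_\omega=(f-f^{\le J})(\mathbf Xr,\mathbf Ys;\omega)$. The squared norm equals $\mathbb E_{\omega,\omega'}\mathbb E_{\nu_S}[g_\omega g_{\omega'}]$.

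Write $r_\perp=r-\langle r,u\rangle u$. Call $(\omega,\omega')$ good if $\langle r,u\rangle$, $\langle r',u\rangle$, $\langle r_\perp,r'_\perp\rangle$ and their three analogues for $s$ are at most $\rho$ in absolute value. By (T3), a pair is bad with probability at most $12e^{-d^{2\xi}/2}$.

Fix a good pair and put $c=\langle r_\perp,r'_\perp\rangle$. With independent standard Gaussian vectors $U,N,N'$, we can represent

$$\mathbf Xr=\langle r,u\rangle\mathbf Xu+\sqrt{|c|}\,U+\sqrt{1-\langle r,u\rangle^2-|c|}\;N,$$

$$\mathbf Xr'=\langle r',u\rangle\mathbf Xu+\operatorname{sgn}(c)\sqrt{|c|}\,U+\sqrt{1-\langle r',u\rangle^2-|c|}\;N'.$$

Do the same for $\mathbf Y$, with a common vector $\tilde U$. Given $(W,U,\tilde U)$, the variables $g_\omega$ and $g_{\omega'}$ are independent. Let $F$ and $F'$ be their conditional means.

We have $n^{1/m}\rho^2+\rho\le2d^{-2\xi}$. Lemma C.2, (T2), the binomial theorem and (2) therefore give

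$$\|F\|_{L^2(\nu_S)}^2\le e\sum_{j>J}\{C(n^{1/m}\rho^2+\rho)\}^j\|f^{(j)}(\omega)\|_\gamma^2\le e^3(2Cd^{-\xi})^{J+1}\mu(\omega)^2 .$$

The same bound holds for $F'$ with $\omega'$. Hence $|\mathbb E_{\nu_S}g_\omega g_{\omega'}|\le Cd^{-2m-9}\mu(\omega)\mu(\omega')$ for good pairs.

For every $\omega$, boundedness of $f$ and Lemma C.2 give $\|g_\omega\|_{L^2(\nu_S)}^2\le Cd^J$. The squared norm in the lemma is thus at most

$$Cd^{-2m-9}\bar\mu^2+Cd^Je^{-d^{2\xi}/2}.$$

Since $\bar\mu\ge e^{-d^\xi}$, the claim follows. ∎

**Lemma C.4** (Sensitivity to the hidden indices)**.** *Let $g(\cdot\,;\omega)$ be a polynomial of degree at most $J$ for each $\omega$, and put $\mathcal N(g)=\mathbb E_\omega[\|g(\omega)\|_\gamma^2/\mu(\omega)]$. For $t\in\mathbb N_0^2$, let $(\mathcal Ag)_t$ be the Hermite component of degree $t_1$ in $\mathbf Xu$ and $t_2$ in $\mathbf Yv$. For each fixed $p\ge2$,*

$$\big(\mathbb E_{u,v}\|(\mathcal Ag)_t\|_\gamma^p\big)^{2/p}\le C\beta^Jd^{-|t|_*}\,\bar\mu\,\mathcal N(g).$$

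*Proof.* We may assume $|t|\le J$. Let $\mathcal K$ be the self-adjoint operator on $L^2(\mathcal O)$ with kernel $\langle r,u\rangle^{t_1}\langle s,v\rangle^{t_2}$. We need two facts about it.

First, $\|\mathcal K\|_{\rm op}^2\le Cd^{-|t|_*}$. The kernel $\langle r,u\rangle^{t_1}$ has squared Hilbert–Schmidt norm at most $Cd^{-t_1}$. By rotation invariance, it acts as a scalar on each space of spherical harmonics. If $t_1$ is odd, it annihilates constants. All other harmonic spaces have dimension at least $d$, so its squared operator norm is then at most $Cd^{-t_1-1}$. Multiply the bounds for the two factors.

Second, every $\psi$ in the range of $\mathcal K$ satisfies

$$\|\psi\|_q\le(q-1)^{J/2}\|\psi\|_2,\qquad q\ge2.\tag{3}$$

Indeed, $\psi$ is a bihomogeneous polynomial of degree at most $J$. Apply (T1) at a pair of Gaussian vectors, and divide by the independent radial factor, whose $L^q$ norm is at least its $L^2$ norm.

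For a scalar function $G$ and any $\psi$ with $\|\psi\|_2=1$, Cauchy–Schwarz and Hölder give

$$\langle\mathcal KG,\psi\rangle^2\le\mathbb E[G^2/\mu]\;\mathbb E[\mu(\mathcal K\psi)^2]\le\mathbb E[G^2/\mu]\;\|\mu\|_{1+1/\beta}\|\mathcal K\psi\|_{2\beta+2}^2 .$$

The two facts now imply

$$\|\mathcal KG\|_p^2\le C\|\mathcal KG\|_2^2\le C\beta^Jd^{-|t|_*}\bar\mu\,\mathbb E[G^2/\mu].\tag{4}$$

Let $T_j(\omega)$ be the tensor of the part of $g(\omega)$ of bidegree $j$. By (T2), the corresponding tensor of $\mathcal Ag$ is $\mathbb E_\omega[T_j\otimes r^{\otimes j_1}\otimes s^{\otimes j_2}]$.

Its component of degree $t$ is a sum of $\binom{j_1}{t_1}\binom{j_2}{t_2}$ orthogonal pieces of equal norm. Each piece contracts $t_1$ direction slots with $u$ and $t_2$ with $v$, and projects the remaining direction slots on $u^\perp$ or $v^\perp$. Omitting those projections can only increase the norm. Hence

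$$\|(\mathcal Ag)_t\|_\gamma^2\le C\sum_G(\mathcal KG)(u,v)^2,$$

where $G$ ranges over the coordinates of the tensors $T_j\otimes r^{\otimes(j_1-t_1)}\otimes s^{\otimes(j_2-t_2)}$ with $j\ge t$.

These functions do not depend on $(u,v)$, and $\sum_GG(\omega)^2\le\|g(\omega)\|_\gamma^2$. Sum (4) using the triangle inequality in $L^{p/2}$. ∎

For the last lemma, let $\pi_1,\dots,\pi_k$ be positive probability vectors. Call $\zeta=(\zeta_\ell)_{\ell\le k}$ *centered* if the entries of each $\zeta_\ell$ sum to zero, and put $|\zeta|^2=\sum_{\ell,y}\zeta_{\ell y}^2/\pi_{\ell y}$.

Define $\mathcal E_p(\zeta^1,\dots,\zeta^p)$ as a sum over $\ell_1<\dots<\ell_p$. Each summand is the tensor product with $\zeta^j_{\ell_j}$ in position $\ell_j$ and $\pi_\ell$ in every other position $\ell$.

**Lemma C.5** (Expansion of a product law)**.** *For centered families, $\|\mathcal E_p(\zeta^1,\dots,\zeta^p)\|_1\le\prod_j|\zeta^j|$. If $\zeta$ is centered, the $Q_\ell$ are probability vectors, and $\Lambda=\sum_\ell\|Q_\ell-\pi_\ell-\zeta_\ell\|_1$, then*

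$$\Big\|\bigotimes_\ell Q_\ell-\sum_{p=0}^{m-1}\mathcal E_p(\zeta,\dots,\zeta)\Big\|_1\le C(\Lambda+|\zeta|^m).$$

*Proof.* The densities of the summands of $\mathcal E_p$ are orthogonal in $L^2(\bigotimes\pi_\ell)$. This gives the first bound, and also $\|\mathcal E_p(\zeta,\dots,\zeta)\|_1\le|\zeta|^p/\sqrt{p!}$.

If $|\zeta|>1$, the displayed norm is at most $(m+1)|\zeta|^m$. If $|\zeta|\le1$, use $\|\pi_\ell+\zeta_\ell\|_1^2\le1+\sum_y\zeta_{\ell y}^2/\pi_{\ell y}$ and telescope to obtain

$$\Big\|\bigotimes Q_\ell-\bigotimes(\pi_\ell+\zeta_\ell)\Big\|_1\le e^{1/2}\Lambda .$$

The second product equals $\sum_p\mathcal E_p(\zeta,\dots,\zeta)$. Its terms with $p\ge m$ have total norm at most $C|\zeta|^m$. ∎

#### C.2.3 The replacement argument

**Step 1: influences.** Let $g_{\ell yi}$ be the sum of the Hermite terms of $f_{\ell y}^{\le J}$ that involve row $i$. Put

$$\theta_i=\beta^J\sum_{\ell,y}\mathcal N(g_{\ell yi}),$$

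where each $\mathcal N$ uses its own $\mu_{\ell y}$. These numbers do not depend on $(u,v)$.

A term involves at most $J$ rows, and $\sum_{\ell,y}\bar\mu_{\ell y}=k$. Thus (1) and (2) give

$$\sum_i\theta_i\le Je^2\beta^{2J}k\le kd^{\delta/4}.\tag{5}$$

Let $S_0$ contain the $\lceil d^{1-\delta/4}\rceil$ rows with the largest $\theta_i$, or all rows if there are fewer. Lemma C.1 gives

$$\mathrm{TV}(\bar\nu_{S_0},\bar\nu_\emptyset)\le Cd^{-\delta/8}.$$

We add the remaining rows one at a time. Let $\Delta_i$ be the total variation distance between the laws of the reports under $\bar\nu_S$ and $\bar\nu_{S\cup\{i\}}$, at the step that adds row $i$.

**Step 2: coefficients in one row.** Let $\Xi$ consist of $u$, $v$, $V$ and all rows of $W$ except $w_i$. Under both hybrids, $\Xi$ has the same law and is independent of $w_i$. Below, $L^p$ norms refer to this law. Expand

$$\mathcal Af_{\ell y}^{\le J}=\sum_{|a|\le J}q^a_{\ell y}(\Xi)H_a(w_i).$$

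Since $\sum_yf_{\ell y}=1$, each $q^0_\ell$ sums to one and $q^a$ is centered for $a\ne0$. Put $A_a^2=\sum_{\ell,y}(q^a_{\ell y})^2/\bar\mu_{\ell y}$.

For $a\ne0$, only $g_{\ell yi}$ contributes to $q^a_{\ell y}$. The part of $q^a_{\ell y}$ of bidegree $t$ in the other rows of $W$ has Gaussian norm at most $\|(\mathcal Ag_{\ell yi})_{a+t}\|_\gamma$. Also,

$$n^{\lfloor|t|/m\rfloor}d^{-|a+t|_*}\le\begin{cases}d^{-|a|_*},&|t|<m,\\ \lambda d^{-|a|},&|t|\ge m.\end{cases}$$

Lemmas C.2 and C.4 and the triangle inequality in $L^{m/2}$ yield

$$\|A_a\|_{L^m}^2\le C\theta_i\big(d^{-|a|_*}+\lambda d^{-|a|}\big),\qquad a\ne0.\tag{6}$$

**Step 3: a reference law.** Apply the same argument to $g=f^{\le J}-\mu(\omega)$, for which $\mathcal N(g)\le e^2\beta^J\bar\mu$. For fixed $p\ge2$, the components with $t\ne0$ contribute at most $C\beta^{2J}\bar\mu^2(d^{-2}+\lambda)$ to the bound on $\|q^0-\bar\mu\|_{L^p}^2$.

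For the component $t=0$, use (T2), (T3) and (2):

$$\|\mathcal Ag\|_\gamma^2\le e^2\beta^J\,\mathbb E\big[\mu(\omega)\mu(\omega')\max\{|\langle r,r'\rangle|,|\langle s,s'\rangle|\}\big]\le C\beta^J\big(\rho\bar\mu^2+e^{-d^{2\xi}/2}\big).$$

Since $\rho\le d^{-3/8}$, we obtain

$$\|q^0_{\ell y}/\bar\mu_{\ell y}-1\|_{L^p}\le C_pd^{-\delta/8}.\tag{7}$$

Define $\pi_\ell(\Xi)$ from $q^0_\ell$ as follows. Raise every entry below $\bar\mu_{\ell y}/2$ to that value. Then restore total mass one by lowering the other entries in proportion to their excess over $\bar\mu_{\ell y}/2$. This gives $\pi_{\ell y}\ge\bar\mu_{\ell y}/2$ and

$$\|\pi_\ell-q^0_\ell\|_1=2\sum_y(\bar\mu_{\ell y}/2-q^0_{\ell y})_+\le2\sum_y\bar\mu_{\ell y}\,\big|2(q^0_{\ell y}/\bar\mu_{\ell y}-1)\big|^p .$$

In Lemma C.5, take $\zeta=\sum_{a\ne0}q^aH_a(w_i)$, and note that $|q^a|\le\sqrt2A_a$. Use (7) with $p=8(m+4)/\delta$, together with Lemma C.3. Under either hybrid,

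$$\mathbb E\Lambda\le Ckd^{-m-4}\le Cd^{-m-1}.\tag{8}$$

**Step 4: replacing one row.** Given $\Xi$, the two laws of the reports differ by $\int\bigotimes_\ell Q_\ell\;h_i\,d\gamma_2(w_i)$. Apply Lemma C.5 and expand each $\mathcal E_p$ multilinearly. The coefficient of $\mathcal E_p(q^{a^1},\dots,q^{a^p})$ is

$$\int H_{a^1}\cdots H_{a^p}\,h_i\,d\gamma_2 .$$

It is bounded by $C$, and it vanishes unless $\sum_j|a^j|\ge m$. For $p=1$, it vanishes unless $a^1\in\mathcal I$.

For the remainder, $\int|\zeta|^m|h_i|\,d\gamma_2\le C(\sum_{a\ne0}A_a)^m$. Moreover $|h_i|\le1+(1+h_i)$, so (8) controls the term containing $\Lambda$. Hölder's inequality gives

$$\Delta_i\le C\sum_{a\in\mathcal I}\|A_a\|_{L^m}+C\sum_{p=2}^m\ \sum_{|a^1|+\dots+|a^p|\ge m}\ \prod_{j=1}^p\|A_{a^j}\|_{L^m}+Cd^{-m-1},\tag{9}$$

where all multi-indices have degree between $1$ and $J$.

**Step 5: summing over rows.** Since $n\le d^m$, the last terms in (9) sum to at most $C/d$. By (1), (5), (6) and Cauchy–Schwarz, the first terms sum to at most

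$$C\sqrt{nkd^{\delta/4}}\,\big(d^{-m_*/2}+\sqrt\lambda\,d^{-m/2}\big)=Cd^{\delta/8}\big(\sqrt{nkd^{-m_*}}+\lambda\sqrt k\big)\le Cd^{-3\delta/8}.$$

For the products, we distinguish two cases.

*Case $k\le d^{2-\delta}$.* By (6), $\|A_a\|_{L^m}^2\le C\tau_i$ with $\tau_i=\theta_i(d^{-2}+\lambda/d)$. By (1) and (5), $\sum_i\tau_i\le2d^{-3\delta/4}$. Every product has at least two factors, so it is at most $C\tau_i$.

*Case $k>d^{2-\delta}$.* Now $m>4$, $k\le d^{3-4/m-\delta}$ and $\lambda\le1/d$. Put $\sigma_i^2=\theta_i/d^2$ and $\sigma^2=d^{-4/m-\delta/2}$. Then (5) gives

$$\sum_i\sigma_i^2\le d^{1-\delta/4}\sigma^2,$$

so $\sigma_i\le\sigma$ for $i\notin S_0$. Since $1/d\le\sigma\le1$, (6) gives

$$\|A_a\|_{L^m}\le C\sigma_id^{-(|a|-2)_+/2}\le C\sigma_i\sigma^{(|a|-2)_+/2}.$$

Every product in (9) has $\sum_j(|a^j|-2)_+\ge m-2p$. It is therefore at most

$$C\sigma_i^2\sigma^{p-2}\sigma^{(m-2p)/2}=C\sigma_i^2\sigma^{m/2-2}.$$

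The sum over $i\notin S_0$ is at most $Cd^{1-\delta/4}\sigma^{m/2}\le Cd^{-\delta/4}$.

In both cases, $\sum_{i\notin S_0}\Delta_i\le Cd^{-\delta/4}$. Combining this with Step 1 and averaging over $(\mathbf Z,R)$ proves the theorem. ∎

### C.3 Proof of Theorem 2.4

The integer $m_*$ is even and at least $\max\{m,4\}$. Hence $\kappa_m\le\min\{m,m_*/2\}$.

For $a\in\mathcal I$, put $c_a=\mathbb E\hat h_a(Z)^2>0$ and

$$\psi_\omega(x,y,z)=\hat h_a(z)H_a(\langle r,x\rangle,\langle s,y\rangle).$$

Write $\mathbb E_0$ and $\mathbb E_1$ for expectations under $P_0$ and $P_{u,v}$. By (T2),

$$\mathbb E_0\psi_\omega=0,\qquad\mathbb E_0\psi_\omega\psi_{\omega'}=c_a\langle r,r'\rangle^{a_1}\langle s,s'\rangle^{a_2},\qquad\mathbb E_1\psi_\omega=c_a\langle r,u\rangle^{a_1}\langle s,v\rangle^{a_2}.$$

If $g$ is a polynomial of bounded degree in $(x,y)$ for each $z$, then Cauchy–Schwarz and (T1) give

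$$\mathbb E_1g^2\le C\,\mathbb E_0g^2.\tag{10}$$

Let $O_i=(X_i,Y_i,Z_i)$ and $\psi_\ell=\psi_{\omega_\ell}$. Both tests below compute the average $T$ of their reports and reject when $|T|>d^{\delta/8}/\sqrt k$.

The reports have polynomially bounded second moments. Clip them at a large power of $d$ and round them to multiples of $d^{-2}$. This uses $O(\log d)$ bits and changes $T$ by $o_P(k^{-1/2})$.

**Case $n\ge d^{m+\delta/2}/\sqrt k$.** Choose $a\in\mathcal I$ with $|a|=m$, and report $n^{-1}\sum_{i\ne j}\psi_\ell(O_i)\psi_\ell(O_j)$. Put

$$\sigma^2=k^{-2}\sum_{\ell,\ell'}(\mathbb E_0\psi_\ell\psi_{\ell'})^2,\qquad\Delta=\frac{n-1}k\sum_\ell(\mathbb E_1\psi_\ell)^2 .$$

Averaging over the directions gives $\mathbb E\sigma^2\le C(k^{-1}+d^{-m})\le C/k$.

Condition on the directions. Under $P_0$, the statistic $T$ has mean zero and variance at most $2\sigma^2$. Under $P_{u,v}$, it has mean $\Delta$. The variance formula for U-statistics and (10) bound its variance by

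$$C\sigma^2+Cn\,\mathbb E_0\Big(k^{-1}\sum_\ell(\mathbb E_1\psi_\ell)\psi_\ell\Big)^2\le C(\sigma^2+\sigma\Delta).$$

The last step bounds the operator norm of the matrix $(\mathbb E_0\psi_\ell\psi_{\ell'}/k)$ by its Frobenius norm $\sigma$.

Each pair of directions satisfies $|\langle r,u\rangle|,|\langle s,v\rangle|\ge d^{-1/2-\delta/(8m)}$ with probability $1-o(1)$. By Markov's inequality, at least half the pairs do so with probability $1-o(1)$. In that event,

$$\Delta\ge cnd^{-m-\delta/4}\ge cd^{\delta/4}/\sqrt k .$$

Chebyshev's inequality now bounds both errors by $o(1)$.

**Case $n<d^{m+\delta/2}/\sqrt k$.** Here $n\ge d^{m_*+\delta}/k$, and consequently $k\ge d^{m_*-m+\delta}$. Choose $a\in\mathcal I$ with $|a|_*=m_*$, and let $o_j\in\{0,1\}$ be the parity of $a_j$. Report

$$\frac{\chi_\ell}{\sqrt{n-1}}\sum_{i<n}\psi_\ell(O_i),\qquad\chi_\ell=\langle r_\ell,X_n\rangle^{o_1}\langle s_\ell,Y_n\rangle^{o_2}.$$

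Apply (10) to each of $O_1$ and $O_n$. Under either hypothesis,

$$\mathbb E\Big(k^{-1}\sum_\ell\chi_\ell\psi_\ell(O_1)\Big)^2\le\frac Ck+C\,\mathbb E\langle r,r'\rangle^{a_1+o_1}\langle s,s'\rangle^{a_2+o_2}\le\frac Ck+Cd^{-m_*/2}\le\frac Ck .$$

So $T$ is within $O_P(k^{-1/2})$ of its mean given $O_n$ and the directions. That mean is zero under $P_0$. Under $P_{u,v}$, it is $c_a\sqrt{n-1}$ times the average of

$$\chi_\ell\langle r_\ell,u\rangle^{a_1}\langle s_\ell,v\rangle^{a_2},\qquad\ell\le k .$$

Given $O_n$, these terms are i.i.d., with mean

$$\langle u,X_n\rangle^{o_1}\langle v,Y_n\rangle^{o_2}\;\mathbb E\langle r,u\rangle^{a_1+o_1}\;\mathbb E\langle s,v\rangle^{a_2+o_2}.$$

By (T3), this exceeds $d^{-m_*/2-\delta/8}$ in absolute value with probability $1-o(1)$.

The terms have second moment at most $Cd^{-m}$. Their average therefore deviates from this mean by $O_P(d^{-m/2}k^{-1/2})=O_P(d^{-m_*/2-\delta/2})$, which is negligible. Hence $|T|\ge cd^{3\delta/8}/\sqrt k$ with probability $1-o(1)$. ∎

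### C.4 Proof of Theorem 3.1

We first construct a full-data statistic and then approximate it from the reports.

**Step 1: binning.** Split $[0,1]$ into $N$ equal intervals $I_j$, with $(L/N)^2+1/N\le\varepsilon/4$. Define

$$\Psi(P)=\sup_{|u|,|v|\le1}\ \sup_{f,g\in\mathcal F}\ \sum_jP(Z\in I_j)\,\big|\operatorname{Cov}_P\{f(\langle u,X\rangle),g(\langle v,Y\rangle)\mid Z\in I_j\}\big| .$$

The supremum is unchanged if $u$ and $v$ are restricted to unit vectors.

By the law of total covariance, each within-bin covariance differs from the bin average of the covariance given $Z$ by at most $(L/N)^2$. Replacing $w$ in $D(P)$ by a constant on each bin costs at most $1/N$. Thus $\Psi(P)\le\varepsilon/4$ under $H_0$, and $\Psi(P)\ge3\varepsilon/4$ when $D(P)\ge\varepsilon$.

**Step 2: uniform convergence.** Let $n=C_1d$ for a large integer $C_1$, and let $P_n$ be the empirical law. For unit $u$, Markov's inequality gives $\mathbb P(|\mathbf Xu|^2>4L^2n)\le2^ne^{-4n}$. A $\frac12$-net of size $5^d$ then shows that, with probability at least $1-2e^{-n}$,

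$$\|\mathbf X\|_{\rm op},\ \|\mathbf Y\|_{\rm op}\le4L\sqrt n.\tag{11}$$

Fix $t\in(0,1)$. Take a $t$-net of the unit ball of size at most $(3/t)^d$. Take also a finite subset of $\mathcal F$ that is $t$-dense in the uniform norm on $[-1/t,1/t]$. The nearest net points $u'$ and $f'$ satisfy

$$|f(\langle u,x\rangle)-f'(\langle u',x\rangle)|\le|\langle u-u',x\rangle|+t+2t|\langle u',x\rangle| .$$

On (11), the right side has mean at most $CLt$ under both $P$ and $P_n$.

Apply Hoeffding's inequality and a union bound over the nets. For large $C_1$, with probability at least $1-\alpha/2$, both (11) and the following hold:

$$\sup_{j,u,v,f,g}\big|(P_n-P)\big[\mathbf 1_{I_j}(Z)f(\langle u,X\rangle)g(\langle v,Y\rangle)\big]\big|\le CLt .$$

Each summand of $\Psi$ has the form $|x_3-x_1x_2/x_0|$ in four such means, and it is zero when $x_0=0$. This function is 1-Lipschitz for the $\ell^1$ norm on the convex set $|x_1|,|x_2|\le x_0$. Choosing $t$ small therefore gives $|\Psi(P_n)-\Psi(P)|\le\varepsilon/10$.

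**Step 3: the Gram matrices.** Let $G=\mathbf X\mathbf X^\top/d$. Assign $M=C_2n$ projections to each ordered pair $(i,j)\in[n]^2$, so that $k=C_2n^3$. Each of them reports

$$\langle r,X_i\rangle\langle r,X_j\rangle\qquad\text{and}\qquad\langle s,Y_i\rangle\langle s,Y_j\rangle,$$

clipped at $16L^2n$ and rounded to multiples of $1/M$. These reports are direction-blind and use $O(\log d)$ bits.

Condition on data satisfying (11), so that no clipping occurs. The first product has mean $G_{ij}$. By (T3), its fourth moment is bounded in terms of $L$ and $C_1$.

Let $\hat G_{ij}$ be the average of its $M$ reports. Before rounding, the errors are independent and centered, with variance $O(1/M)$ and fourth moment $O(1/M^2)$. By (T5),

$$\mathbb E\|\hat G-G\|_{\rm op}\le C\sqrt{n/M}+n/M .$$

Let $\tilde G$ be the positive part of $(\hat G+\hat G^\top)/2$. Then $\|\tilde G-G\|_{\rm op}\le2\|\hat G-G\|_{\rm op}$. Define $G'$ and $\tilde G'$ in the same way from $\mathbf Y$.

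**Step 4: the test.** The statistic $\Psi(P_n)$ is the supremum of a function of $\mathbf Z$, $x=\mathbf Xu$ and $y=\mathbf Yv$. That function is $2/\sqrt n$-Lipschitz in each of $x$ and $y$. Moreover,

$$\{\mathbf Xu:|u|\le1\}=\{\sqrt d\,G^{1/2}a:\ a\in\mathbb R^n,\ |a|\le1\}.$$

So $\Psi(P_n)$ depends only on $(G,G',\mathbf Z)$. Let $\tilde\Psi$ be the same expression evaluated at $(\tilde G,\tilde G',\mathbf Z)$. By (T6) and $d\le n$,

$$|\tilde\Psi-\Psi(P_n)|\le2\|\tilde G-G\|_{\rm op}^{1/2}+2\|\tilde G'-G'\|_{\rm op}^{1/2}.$$

For large $C_2$, this is at most $\varepsilon/10$ with conditional probability at least $1-\alpha/2$. The test that rejects when $\tilde\Psi>\varepsilon/2$ has both errors at most $\alpha$. ∎

### C.5 Proofs of Corollaries 3.2 and 3.3

The laws $P_0$ and $P_{u,v}$ belong to $\mathcal P_d(L)$, because their conditional marginals are standard Gaussian.

Under $P_{u,v}$, the triple $(\langle u,X\rangle,\langle v,Y\rangle,Z)$ has a conditionally dependent law that does not depend on $d$. Products of bounded Lipschitz functions determine finite signed measures. Hence $D(P_{u,v})\ge\varepsilon_h$ for some $\varepsilon_h>0$ that does not depend on $d$.

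*Proof of Corollary 3.2.* Choose an integer $j\ge1$ with $3-2/j>\kappa$ and $2j-3>A$. By a dimension count, some nonzero step function $\varphi$ with $|\varphi|\le1$ is $\gamma_1$-orthogonal to all polynomials of degree below $j$.

The function $h=\varphi\otimes\varphi$ satisfies Assumption 2.2 with $m\ge2j$. Thus $\kappa_m>\kappa$ and $n_0(d,k)\ge d^{2j-3}$. Apply Theorem 2.3 with small $\delta$. Some $(u,v)$ has power no greater than the average, so the claim holds with $\varepsilon=\varepsilon_h$. ∎

*Proof of Corollary 3.3.* For $\kappa<\kappa_m$, apply Theorems 2.3 and 2.4 and let $\delta\downarrow0$. For $\kappa>3$, Theorem 3.1 with $\varepsilon=\varepsilon_h$ gives $n^*=O(d)$. Lemma C.1 with $S=[n]$ shows that every test, including one that sees the full data, needs $n\ge cd$. ∎
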